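# RISK SENSITIVE ADAPTIVE CONTROL WITH COHERENT RISK: A HIERARCHY OF ITERATED LOGARITHMS FOR FINITE MARKOV MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive control problem is considered for a Markov chain with finitely many states, controls and values of an unknown parameter. The whole cost, including the cost of learning, is evaluated by iterating one step coherent risk measures. If these risk measures are strictly monotone, then the minimax regret over $n$ steps is either bounded or of exactly the same order as one term of the sequence

$$\sqrt n,\quad \log n,\quad \sqrt{\log n},\quad \log\log n,\quad \sqrt{\log\log n},\quad \log\log\log n,\ \ldots$$

A combinatorial index of the model determines the term, and an explicit adaptive control that does not use the horizon attains it. With $d$ parameter values only the first $2d-2$ terms are possible. For every law invariant coherent risk measure other than the expectation and the essential supremum, each term of the sequence occurs in a model with three states.

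## 1. INTRODUCTION

Let $(X_t,\ t\ge0)$ be a controlled Markov chain on a finite set $E$ with a finite control set $U$. Its transition law depends on an unknown element $\alpha$ of a finite set $A$. A control $V=(v_t)$ is a sequence in which $v_t\in U$ is a function of $X_0,\dots,X_t$. Put $Z=E\times U$ and $z_t=(X_t,v_t)$, and let $c:Z\times E\to\mathbb R$ be the cost of a transition. For $\alpha\in A$ and $z\in Z$ let $\rho_z^\alpha:\mathbb R^E\to\mathbb R$ be a risk measure. The cost of $n$ steps from $X_0=x$ is, as in [18] and [19],

$$J_n^\alpha(x,V)=\rho^\alpha_{z_0}\Big(c(z_0,X_1)+\rho^\alpha_{z_1}\big(c(z_1,X_2)+\dots+\rho^\alpha_{z_{n-1}}(c(z_{n-1},X_n))\dots\big)\Big),\tag{1}$$

where $\rho^\alpha_{z_t}$ acts on the variable $X_{t+1}$. The regret of $V$ and the minimax regret are

$$R_n(x,V)=\max_{\alpha\in A}\Big[J_n^\alpha(x,V)-\min_{V'}J_n^\alpha(x,V')\Big],\qquad R_n(x)=\min_V R_n(x,V).\tag{2}$$

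For the entropic risk measure $\gamma^{-1}\log\mathbf E\,e^{\gamma(\cdot)}$ with $\gamma>0$, the functional (1) is the exponential cost. Its adaptive control was initiated by Duncan, Pasik-Duncan and Stettner [8]. Their controls are almost optimal for the cost conditioned on an initial learning period, so the errors of learning enter only through an ordinary expectation. In (2) these errors are judged by the same risk criterion as everything else.

With this change the regret can be linear in $n$ for the exponential cost, and for every law invariant convex risk measure that is not coherent (Proposition 3). For the coherent risk measures of [3] learning is possible, and the following problem arises.

*Given a model, determine the order of growth of $R_n(x)$ and construct an adaptive control that attains it.*

The problem is solved here for all finite models with strictly monotone coherent risk measures (Theorem 1). The regret is bounded, or has the order of $\log_jn$ for some $j\ge1$, or has the order of $(\log_jn)^{1/2}$ for some $j\ge0$. Here $\log_j$ is the $j$ times iterated logarithm and $\log_0n=n$. All of these orders occur (Theorem 4).

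The mechanism is as follows. A coherent risk measure is a worst case over a set of transition laws. A control can therefore be bad for a parameter $\beta$ although some law admitted by $\beta$ makes it look optimal. Using it $N$ times then risks a hidden loss of order $\sqrt N$, so a regret $r$ pays for about $r^2$ uses. After $N$ observations that contradict $\beta$, the loss under $\beta$ is discounted exponentially in $N$. This pays for exponentially many uses of another control, which may contradict another parameter, and so on.

For the expectation, the logarithmic regret and its coefficient were studied in [1] and [11], following [13], and bounded regret in structured bandit problems was studied in [14]. Logarithmic regret against an opponent whose moves are observed was obtained in [20]. Learning with iterated risk measures is treated in [7] and [21]. The first of these papers adds up the losses of separate episodes, as [9] does for the exponential cost, and the second proves the convergence of Q-learning.

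The closest works are those of Kosoy [12] and of Appel and Kosoy [2] on decision problems with set valued models; see also [15]. By (3) below, their regret is of the same type as (2). In [12] there are upper bounds of order $\sqrt n$ up to logarithms, and polylogarithmic bounds under a gap condition. The upper and lower bounds of [2] cover general classes and characterize learnability at a power rate, but they do not match. Theorem 1 gives the exact order for every finite class of finite models with strictly positive laws. Classifications of regret are known for partial monitoring games [6] and in linear quadratic Gaussian control [16]. The hierarchy found here appears to be new.

In Section 2 the index of a model is defined and the main theorem is stated. In Section 3 an adaptive control is constructed. As in [8], it compares finitely many control functions through their costs on blocks of time. In Section 4 the matching lower bound is proved by iterating a change of measure in the manner of [13], combined with the perturbation of size $N^{-1/2}$ familiar from minimax bounds such as [4]. Section 5 contains the examples.

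The upper bound and the examples do not need strict monotonicity, and they cover the conditional value at risk when the transition probabilities are positive. It is not claimed that the list of orders is complete without strict monotonicity or for infinite $A$.

## 2. COHERENT RISK CONTROL PROBLEMS DEPENDING ON A PARAMETER

Write $qf=\sum_yq(y)f(y)$, $\|f\|_{sp}=\max f-\min f$ and $c_z=c(z,\cdot)$. In Sections 2–4 the risk measures are coherent, that is,

$$\rho_z^\alpha(f)=\max\{qf:\ q\in\mathcal Q_\alpha(z)\}$$

for nonempty compact convex sets $\mathcal Q_\alpha(z)$ of probability vectors on $E$. The following assumptions are used.

**(A1)** Each set $\mathcal Q_\alpha(z)$ contains a strictly positive vector.

**(A2)** There is a $\theta\in(0,1)$ such that $q(y)\ge\theta$ for all $\alpha,z,y$ and $q\in\mathcal Q_\alpha(z)$.

**Remark.** (A2) implies (A1). It is equivalent to strict monotonicity: $\rho_z^\alpha(f)<\rho_z^\alpha(g)$ whenever $f\le g$ and $f\ne g$. It holds, for example, for any mixture of a coherent risk measure and the expectation in which the expectation has positive weight, provided the transition probabilities are positive.

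Given $x$ and $V$, a law $Q$ of the state process is called an *$\alpha$-scenario* if $X_0=x$ and the conditional law of $X_{t+1}$ given the past always belongs to $\mathcal Q_\alpha(z_t)$. Backward induction in (1) gives

$$J_n^\alpha(x,V)=\max_Q\ \mathbf E_Q\sum_{t<n}c(z_t,X_{t+1}),\tag{3}$$

where the maximum is over the $\alpha$-scenarios. The next lemma is standard; compare [19].

**Lemma 1.** *If (A1) is satisfied, then for each $\alpha$ there are $\lambda_\alpha\in\mathbb R$ and $w_\alpha\in\mathbb R^E$ such that*

$$\lambda_\alpha+w_\alpha(x)=\min_{v\in U}\rho^\alpha_{x,v}(c_{x,v}+w_\alpha),\qquad x\in E.\tag{4}$$

*Moreover, $|\min_VJ_n^\alpha(x,V)-n\lambda_\alpha|\le\|w_\alpha\|_{sp}$.*

**Proof.** Let $Tf(x)=\min_v\rho^\alpha_{x,v}(c_{x,v}+f)$, and let $a>0$ be the least coordinate of the vectors in (A1). Since
$$a\max f+(1-a)\min f\le\rho_z^\alpha(f)\le\max f,$$
we have $\|Tf\|_{sp}\le\|c\|_{sp}+(1-a)\|f\|_{sp}$. Fix $x_0\in E$. The continuous map $f\mapsto Tf-Tf(x_0)$ preserves the compact convex set $\{f:f(x_0)=0,\ \|f\|_{sp}\le\|c\|_{sp}/a\}$, and a fixed point solves (4). Finally, $\min_VJ_n^\alpha=T^n0$, and $w_\alpha-\max w_\alpha\le0\le w_\alpha-\min w_\alpha$. Applying the monotone map $T^n$ gives the last assertion. ∎

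A solution of (4) is fixed for each $\alpha$. Let $\mathcal U$ be the set of control functions $u:E\to U$. A function $u$ is called *$\alpha$-optimal* if $u(x)$ attains the minimum in (4) for every $x$.

For a nonempty $B\subset A$, let $\mathcal U(B)$ be the set of functions that are $\alpha$-optimal for all $\alpha\in B$. Put

$$\mathcal Q_B(z)=\bigcap_{\alpha\in B}\mathcal Q_\alpha(z),\qquad\rho_z^B(f)=\max\{qf:q\in\mathcal Q_B(z)\},$$

with $\max\emptyset=-\infty$, and define

$$\Lambda(u,B)=\inf_{h\in\mathbb R^E}\ \max_{x\in E}\big[\rho^B_{x,u(x)}(c_{x,u(x)}+h)-h(x)\big]\in[-\infty,\infty).\tag{5}$$

This is a Collatz–Wielandt expression for the worst average cost of $u$ under the transition laws that all members of $B$ admit. It does not increase when $B$ is enlarged. Taking $h=w_\alpha$ shows that

$$\Lambda(u,B)\le\lambda_\alpha\quad\text{if }\alpha\in B\text{ and }u\text{ is }\alpha\text{-optimal}.\tag{6}$$

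**Definition.** A *chain* of length $j\ge0$ is a sequence $\alpha_0\in B_0\subset B_1\subset\dots\subset B_j\subset A$ such that, with $\lambda=\lambda_{\alpha_0}$,

- (C1) $\lambda_\beta\le\lambda$ for all $\beta\in B_j$;
- (C2) $\Lambda(u,B_0)\ge\lambda$ for all $u\in\mathcal U$;
- (C3) $\Lambda(u,B_{i+1})\ge\lambda$ for all $u\in\mathcal U(B_i)$ and $0\le i<j$.

Its *height* is $2j$ if $B_0=\{\alpha_0\}$, and $2j+1$ otherwise. The chain is *blocking* if $\mathcal U(B_j)=\emptyset$. The *index* $\iota$ of the model is the least height of a blocking chain, and $\iota=\infty$ if there is none.

Since $\mathcal U(\{\alpha_0\})\neq\emptyset$, always $\iota\ge1$. By (C1), (C2) and (6), in every chain

$$\lambda_\beta=\lambda\quad\text{for }\beta\in B_0.\tag{7}$$

Define
$$s_0(r)=r,\qquad s_1(r)=r^2,\qquad s_{i+2}(r)=\exp s_i(r).$$
The inverse functions are $g_{2j}(n)=\log_jn$ and $g_{2j+1}(n)=(\log_jn)^{1/2}$. Induction on $i$ gives

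$$C\,s_i(r)\le s_i(Cr)\quad\text{for }C\ge1,\ r\ge1.\tag{8}$$

Below, $C$ denotes finite positive constants that depend only on the model and may change from line to line.

The main result of the paper is the following.

**Theorem 1.** *Let $E,U,A$ be finite and let (A2) be satisfied. There is a control $V$, not depending on $n$, with the following properties. If $\iota<\infty$, then for all $x$ and all sufficiently large $n$*

$$C^{-1}g_\iota(n)\le R_n(x)\le R_n(x,V)\le C\,g_\iota(n).$$

*If $\iota=\infty$, then $R_n(x,V)\le C$ for all $x$ and $n$.*

The upper bounds are proved in Theorem 2 and the lower bound in Theorem 3.

Two consequences of (A2) are needed. Fix $\alpha_0\in A$ and put $\lambda=\lambda_{\alpha_0}$, $w=w_{\alpha_0}$. For $z=(x,v)$ define

$$e(z,q)=q(c_z+w)-w(x)-\lambda,\qquad e_B(z)=\max_{q\in\mathcal Q_B(z)}e(z,q),\qquad e_\beta=e_{\{\beta\}}.\tag{9}$$

Thus $e_{\alpha_0}\ge0$, and $u$ is $\alpha_0$-optimal exactly when $e_{\alpha_0}$ vanishes on the graph of $u$.

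**Lemma 2.** *Let (A2) be satisfied.*

*(i) If $e_B\le0$ on the graph of $u$ and $\Lambda(u,B)\ge\lambda$, then $e_B=0$ on the graph of $u$.*

*(ii) If $\lambda_\beta=\lambda$ and $e_\beta=0$ on the graph of $u$, then $u$ is $\beta$-optimal.*

**Proof.** (i) Suppose that $e_B(x_0,u(x_0))<0$, and take $h=w-t\mathbf 1_{\{x_0\}}$ in (5). The bracket is at most $\lambda-\theta t$ for $x\ne x_0$, and at most $\lambda+e_B(x_0,u(x_0))+t$ for $x=x_0$. For small $t>0$ this gives $\Lambda(u,B)<\lambda$.

(ii) Let $\psi=w_\beta-w$, and let $\Delta(x)\ge0$ be the amount by which $u(x)$ misses the minimum in (4) for $\beta$. For $z=(x,u(x))$,
$$\psi(x)+\Delta(x)=\rho_z^\beta(c_z+w_\beta)-\rho_z^\beta(c_z+w)\le q\psi$$
with some $q\in\mathcal Q_\beta(z)$. At a maximum point of $\psi$, the positivity of $q$ forces $\psi$ to be constant. Hence $\Delta=0$. ∎

**Corollary 1.** *Let (A2) be satisfied and $\iota<\infty$. Then $\iota\le2|A|-2$. If the numbers $\lambda_\alpha$ are distinct, or if all $\rho_z^\alpha$ are expectations, then $\iota=2$.*

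**Proof.** Take a blocking chain of least height. A repeated set could be deleted from it, so its length is at most $|A|-|B_0|$. This proves the first assertion.

Under either further hypothesis we claim that $\mathcal U(B_i)=\mathcal U(\{\alpha_0\})$ as long as $\lambda_\beta=\lambda$ for all $\beta\in B_i$. For distinct $\lambda_\alpha$ this is trivial. For expectations, let $u$ be $\alpha_0$-optimal. By (C2), or by induction and (C3), we have $\Lambda(u,B_i)\ge\lambda$. By Lemma 2(i), $e_{B_i}=0$ on the graph of $u$. The sets $\mathcal Q_\beta(z)$ are singletons, so $e_\beta=0$ there for all $\beta\in B_i$, and Lemma 2(ii) proves the claim.

Since the chain is blocking, some $B_i$ contains a $\beta$ with $\lambda_\beta<\lambda$. Take the first such $i$, which is positive by (7). By the claim, $\{\alpha_0\}\subset B_i$ is a chain of height 2. It is blocking, because $u\in\mathcal U(B_i)$ would give $\lambda\le\Lambda(u,B_i)\le\lambda_\beta$. ∎

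For the expectation the classical alternative of bounded or logarithmic regret is recovered. The other orders require two parameter values with the same optimal average cost, as happens in models with a symmetry.

## 3. ADAPTIVE CONTROL WITH VETOES

In this section only (A1) is assumed. Let $k=|\mathcal U|$ and $d=|A|$. Choose $\varepsilon\in(0,1)$ such that any two distinct finite values among the $\lambda_\alpha$ and the $\Lambda(u,B)$ differ by more than $6\varepsilon$.

Initially a finite family of tests is constructed. The proof uses the inf-convolution formula of risk sharing; see [5].

**Lemma 3.** *There are finite sets $F(\alpha,u)$ of functions $f:E\times E\to\mathbb R$, satisfying $\rho^\alpha_{x,u(x)}(f(x,\cdot))\le0$ for all $x$, with the following property. If $\lambda\in\{\lambda_\alpha:\alpha\in A\}$ and $\Lambda(u,B)<\lambda$, then for some $h\in\mathbb R^E$ and some $f_\alpha\in F(\alpha,u)$, $\alpha\in B$,*

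$$c(x,u(x),y)+h(y)-h(x)\le\lambda-6\varepsilon+\sum_{\alpha\in B}f_\alpha(x,y),\qquad x,y\in E.\tag{10}$$

**Proof.** By the minimax theorem,

$$\inf_{\sum g_\alpha=g}\ \sum_{\alpha\in B}\rho_z^\alpha(g_\alpha)=\max_{(q_\alpha)\in\prod_B\mathcal Q_\alpha(z)}\ \inf_{\sum g_\alpha=g}\ \sum_{\alpha\in B}q_\alpha g_\alpha=\rho_z^B(g),$$

since the inner infimum is $-\infty$ unless all $q_\alpha$ coincide.

We have $\Lambda(u,B)<\lambda-6\varepsilon$, so there is an $h$ for which every bracket in (5) is less than $\lambda-6\varepsilon$. For $z=(x,u(x))$ write $c_z+h=\sum_{\alpha\in B}g_\alpha(x,\cdot)$ with
$$\sum_{\alpha\in B}\rho_z^\alpha(g_\alpha(x,\cdot))-h(x)<\lambda-6\varepsilon.$$
Put $f_\alpha(x,y)=g_\alpha(x,y)-\rho_z^\alpha(g_\alpha(x,\cdot))$. Then (10) holds. There are only finitely many triples $(\lambda,u,B)$. ∎

Define the excess cost under $\alpha$ by
$$\xi_t^\alpha=c(z_t,X_{t+1})+w_\alpha(X_{t+1})-w_\alpha(X_t)-\lambda_\alpha.$$
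Let $L\ge1$ bound all $|\xi_t^\alpha|$, all $|f|$ with $f\in F(\alpha,u)$, all $\|w_\alpha\|_{sp}$, and the spans of the finitely many functions $h$ chosen in Lemma 3. Put

$$\delta=\frac{\varepsilon}{L+\varepsilon},\qquad\kappa=\frac{\delta\varepsilon^2}{16L^2d^2}.$$

The procedure has an integer parameter $r\ge L/\varepsilon$. Time is divided into blocks of length $r$, and one control function is used throughout each block.

At the beginning of a block, let $N_u$ be the number of steps at which $u$ has been used, and number these steps $1,\dots,N_u$. A *run* of $u$ is an interval $I=(m,m']$, where $0\le m\le m'\le N_u$ are multiples of $r$. Let $S_u^\alpha(I)$ be the sum of $\xi^\alpha$ over the steps in $I$. For nonempty $I$, let $\bar c_u(I)$ be the average cost of these steps. Telescoping within each block gives

$$\big|S_u^\alpha(I)-|I|(\bar c_u(I)-\lambda_\alpha)\big|\le L|I|/r\le\varepsilon|I|.\tag{11}$$

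A nonempty run $I=(m,m']$ of $u$ is *long* if $|I|\ge\delta m'$. It *contradicts* $\alpha$ if it is long and, for some $f\in F(\alpha,u)$, the sum of $f(X_t,X_{t+1})$ over its steps exceeds $\varepsilon|I|/d$.

At the beginning of each block the following four steps are performed.

1. For each $\alpha$ determine $\nu^\alpha$, the largest right endpoint of a run of any control function that contradicts $\alpha$, with $\nu^\alpha=0$ if there is none. Determine also the following maxima over runs:
$$G_u^\alpha=\max_m\big[-S_u^\alpha(0,m]-\varepsilon m\big],\qquad H^\alpha=\max\big\{S_u^\alpha(m,m']:\ u\text{ is }\alpha\text{-optimal},\ m'\le r^2\big\}.$$

2. Assign to $\alpha$ the budget
$$K_\alpha=r+\exp(\kappa\nu^\alpha)+2H^\alpha+\frac1k\sum_{u\in\mathcal U}G_u^\alpha.\tag{12}$$

3. Let $\alpha$ *veto* $u$ if $u$ is not $\alpha$-optimal and
$$Y_u^\alpha:=S_u^\alpha(0,N_u]+G_u^\alpha=\max_m\big[S_u^\alpha(m,N_u]-\varepsilon m\big]>K_\alpha.\tag{13}$$

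4. Use in the block the first control function, in a fixed order, that is not vetoed.

The quantities in step 1 are nonnegative and nondecreasing in time. The statistic in (13) is a variant of the cumulative sum of Page [17]. If every control function is vetoed, the procedure is said to *stall*. The next result shows that the procedure is feasible for a long time, along every sequence of states.

**Proposition 1.** *There are $r_0$ and $a>0$ such that, for $r\ge r_0$, the procedure cannot stall at a time $t<s_\iota(ar)$. If $\iota=\infty$, it never stalls for $r\ge r_0$.*

**Proof.** Suppose that the procedure stalls at time $t$. All statistics are taken at this time, and $r$ is assumed large in terms of the model.

For each $u$ choose a parameter $\beta(u)$ that vetoes it, and a run $I_u=(m,N_u]$ with $S_u^{\beta(u)}(I_u)>K_{\beta(u)}+\varepsilon m$. Then $L|I_u|>K_{\beta(u)}+\varepsilon m$. Hence $I_u$ is long and, using (11),

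$$N_u>K_{\beta(u)}/L,\qquad N_u\ge r,\qquad\bar c_u(I_u)\ge\lambda_{\beta(u)}-\varepsilon.\tag{14}$$

The following observation is used twice.

(∗) *Let $\lambda'$ be one of the $\lambda_\alpha$. If $u$ has a long run $I$ ending at $N_u$ with $\bar c_u(I)\ge\lambda'-3\varepsilon$, then $\Lambda(u,B)\ge\lambda'$ whenever $\max_{\alpha\in B}K_\alpha\le\exp(\kappa N_u)$.*

Otherwise, sum (10) with $\lambda=\lambda'$ over $I$. The left side is at least $|I|(\lambda'-4\varepsilon)$, so for some $\alpha\in B$ the sum of $f_\alpha$ is at least $2\varepsilon|I|/d$. Then $\nu^\alpha\ge N_u$ and $K_\alpha>\exp(\kappa N_u)$. This proves (∗).

*Choice of a reference parameter.* Let $K_*=\min_\alpha K_\alpha$ and $b=kL/\varepsilon$. One of the $d$ intervals $(b^iK_*,b^{i+1}K_*]$, $0\le i<d$, contains no budget. Let $T$ be its left endpoint and put
$$A_0=\{\alpha:K_\alpha\le T\},\qquad\lambda=\min_{\alpha\in A_0}\lambda_\alpha.$$
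Among all $\alpha\in A$ with $\lambda_\alpha=\lambda$, let $\alpha_0$ have the least budget. Then $\alpha_0\in A_0$. By (14), $N_u>T/(Lb^d)$. Since $T\ge r$ is large,

$$K_{\alpha_0}\le T\le\exp(\kappa N_u)\quad\text{for all }u.\tag{15}$$

Next it is shown that, for every $u$ and $B$,

$$\Lambda(u,B)\ge\lambda\quad\text{if}\quad\max_{\alpha\in B}K_\alpha\le\exp(\kappa N_u).\tag{16}$$

If $\beta(u)\in A_0$, apply (∗) to $I_u$. If $\beta(u)\notin A_0$, then $N_u>bT/L=kT/\varepsilon$. Therefore, by (12),
$$-S_u^{\alpha_0}(0,N_u]-\varepsilon N_u\le G_u^{\alpha_0}\le kT<\varepsilon N_u.$$
By (11) the run $(0,N_u]$ has average cost at least $\lambda-3\varepsilon$, and (∗) applies to it. This proves (16).

*The optimal functions of the reference parameter.* We claim that

$$\lambda_{\beta(u)}\le\lambda\quad\text{and}\quad N_u\ge r^2/(4L)\qquad\text{if }u\text{ is }\alpha_0\text{-optimal}.\tag{17}$$

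Write $\beta=\beta(u)$. By (∗), (14), (15) and (6), $\lambda_\beta\le\Lambda(u,\{\alpha_0\})\le\lambda$.

If $\lambda_\beta<\lambda$, take a $\beta$-optimal $u'$. Then $\Lambda(u',\{\beta\})<\lambda$, so (16) gives $K_\beta>\exp(\kappa N_{u'})\ge e^{\kappa r}$. Thus $N_u>e^{\kappa r}/L\ge r^2/(4L)$.

If $\lambda_\beta=\lambda$ and $N_u<r^2/(4L)$, then (11) gives
$$H^{\alpha_0}\ge S_u^{\alpha_0}(I_u)\ge S_u^\beta(I_u)-2L|I_u|/r>K_\beta-r/2\ge K_\beta/2.$$
Hence $K_{\alpha_0}>K_\beta$, contrary to the choice of $\alpha_0$. This proves (17).

*Construction of chains.* For $y\ge K_{\alpha_0}$ let $B(y)=\{\beta:\lambda_\beta\le\lambda,\ K_\beta\le y\}$, a set that contains $\alpha_0$. If $u\in\mathcal U(B(y))$, then $\beta(u)\notin B(y)$. By (17) this means $K_{\beta(u)}>y$. Therefore

$$N_u>y/L\quad\text{for }u\in\mathcal U(B(y)).\tag{18}$$

Start either with $B_0=\{\alpha_0\}$ or with $B_0=B(\exp(\kappa\min_uN_u))$. As long as $\mathcal U(B_i)\ne\emptyset$, define
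$$M_i=\min\{N_u:u\in\mathcal U(B_i)\},\qquad B_{i+1}=B(\exp(\kappa M_i)).$$
By (15) these sets contain $\alpha_0$, and by induction they increase. By (16) each initial segment is a chain. By (18),

$$M_{i+1}>\exp(\kappa M_i)/L\tag{19}$$

whenever $M_{i+1}$ is defined. The first start gives $M_0\ge r^2/(4L)$ by (17). The second gives $M_0>e^{\kappa r}/L$ by (18), if $M_0$ is defined.

If $\iota=2j+1$, use the first start. Its chains of length at most $j$ have height at most $2j$, so they are not blocking. Hence $M_j$ is defined, and (19) and (8) give $t\ge M_j\ge s_{2j+1}(ar)$ for a constant $a>0$.

If $\iota=2j$, use the second start. Its chains of length at most $j-1$ are not blocking, and in the same way $t\ge M_{j-1}\ge s_{2j}(ar)$.

If $\iota=\infty$, all $M_i$ are defined. Since $M_i\ge r$ is large, (19) makes them a strictly increasing sequence of integers bounded by $t$, which is impossible. ∎

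Now the cost of the procedure is estimated.

**Proposition 2.** *If the procedure with parameter $r$ cannot stall before time $n$, then its cost satisfies $J_n^\alpha\le n\lambda_\alpha+Cr$ for every $\alpha$ and every initial state. The constant $C$ does not depend on $n$ or $r$.*

**Proof.** Let $n'=r\lfloor n/r\rfloor$, and take all statistics at time $n'$.

Suppose that $u$ is not $\alpha$-optimal. At the beginning of the last block in which $u$ was used, it was not vetoed by $\alpha$. Budgets do not decrease, so (13) gives $Y_u^\alpha\le K_\alpha+Lr$. This also holds if $u$ was never used. Summing $S_u^\alpha(0,N_u]=Y_u^\alpha-G_u^\alpha$ over all $u$ cancels the last term of (12), and we obtain

$$\sum_{t<n'}\xi_t^\alpha\le k\big[(L+1)r+\exp(\kappa\nu^\alpha)+2H^\alpha\big]+\sum_{u\in\mathcal U(\{\alpha\})}Y_u^\alpha.\tag{20}$$

Let $Q$ be an $\alpha$-scenario. The time of the $m$-th use of $u$ is a stopping time. List the values of $f(X_t,X_{t+1})$, for $f\in F(\alpha,u)$, at the successive uses of $u$ before $n'$, and continue the list with zeros. This is a sequence of supermartingale differences bounded by $L$. By (4), the same is true for the values of $\xi^\alpha$ if $u$ is $\alpha$-optimal. In both cases the martingale part has increments bounded by $2L$.

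By Azuma's inequality, the probability that a given long run $(m,m']$ contradicts $\alpha$ through a given $f$ is at most
$$\exp\big(-\varepsilon^2(m'-m)/(8L^2d^2)\big)\le e^{-2\kappa m'}.$$
Hence $Q(\nu^\alpha=m')\le Cm'e^{-2\kappa m'}$ for $m'\ge1$, and $\mathbf E_Q\exp(\kappa\nu^\alpha)\le C$.

Let $u$ be $\alpha$-optimal, and let $(W_m)$ be the martingale part of the corresponding sums of $\xi^\alpha$. Then $S_u^\alpha(m,m']\le W_{m'}-W_m$. Doob's inequality gives $\mathbf E_Q\max_{m\le r^2}|W_m|\le4Lr$, so $\mathbf E_QH^\alpha\le8kLr$. Furthermore,
$$Y_u^\alpha\le W_{N_u}+\sup_m(-W_m-\varepsilon m).$$
The first term equals $W_{n'}$ and has mean zero. The second exceeds $y$ with probability at most $\exp(-\varepsilon y/(2L^2))$, by the maximal inequality for Hoeffding's exponential supermartingale. Thus $\mathbf E_QY_u^\alpha\le2L^2/\varepsilon$.

The expectation of (20) is therefore at most $Cr$. The last $n-n'$ steps and the boundary terms in $w_\alpha$ add at most $L(r+1)$. The assertion follows from (3). ∎

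**Theorem 2.** *If (A1) is satisfied, then there is a control $V$ such that $R_n(x,V)\le Cg_\iota(n)$ for all $x$ and all large $n$ if $\iota<\infty$, and $R_n(x,V)\le C$ for all $x$ and $n$ if $\iota=\infty$.*

**Proof.** If $\iota=\infty$, use the procedure with $r=r_0$ and apply Propositions 1 and 2 and Lemma 1.

Otherwise take $r_0$ to be an integer with $ar_0\ge1$. For $i=0,1,\dots$ start the procedure afresh with the parameter $r_i=2^ir_0$, and run it for $\lfloor s_\iota(ar_i)\rfloor$ steps. Proposition 2 applies conditionally to each of these periods and to each initial part of a period. If the $n$-th step belongs to period $i\ge1$, then
$$J_n^\alpha(x,V)-n\lambda_\alpha\le C(r_0+\dots+r_i)\le4Cr_{i-1},$$
while $n\ge s_\iota(ar_{i-1})$. Hence $r_{i-1}\le g_\iota(n)/a$, and Lemma 1 completes the proof. ∎

## 4. LOWER BOUNDS FOR ARBITRARY ADAPTIVE CONTROLS

In this section (A2) is assumed and $\iota<\infty$. Fix a blocking chain $\alpha_0\in B_0\subset\dots\subset B_j$ of height $\iota$, and use the notation (9). Define the decreasing sets
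$$Z_{-1}=Z,\qquad Z_i=\{z:e_\beta(z)=0\text{ for all }\beta\in B_i\}.$$
A subset of $Z$ is called *full* if it contains the graph of a control function.

Let $l$ be the least $i\ge0$ such that either $Z_i$ is not full or $B_i$ contains a $\beta$ with $\lambda_\beta<\lambda$. Since $\mathcal U(B_j)=\emptyset$, Lemma 2(ii) shows that $l\le j$.

Initially a single transition law is constructed that the members of $B_i$ can imitate on $Z_{i-1}$.

**Lemma 4.** *There is a family $q=(q_z,\ z\in Z)$ of probability vectors such that $e(z,q_z)\ge0$ for all $z$ and*

$$q_z\in\mathcal Q_{B_i}(z)\quad\text{for }z\in Z_{i-1},\ 0\le i\le l.\tag{21}$$

*If $B_0=\{\alpha_0\}$, then $e(z,q_z)>0$ for $z\notin Z_0$.*

**Proof.** We first verify that $e_{B_i}(z)\ge0$ for $z\in Z_{i-1}$ and $0\le i\le l$.

Let $i=0$, and suppose that $e_{B_0}(x,v)<0$. Change an $\alpha_0$-optimal function at $x$ so that it takes the value $v$. On the graph of the new function $e_{B_0}\le0$, with one strict inequality. This contradicts (C2) and Lemma 2(i).

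Let $1\le i\le l$. Then $Z_{i-1}$ is full, so $z$ lies on the graph of some $u$ whose graph is contained in $Z_{i-1}$. By Lemma 2(ii), $u\in\mathcal U(B_{i-1})$. On this graph $e_{B_i}\le e_{\alpha_0}=0$, so (C3) and Lemma 2(i) give $e_{B_i}(z)=0$.

Now, for each $z$, take the largest $i\le l$ with $z\in Z_{i-1}$, and let $q_z$ attain $e_{B_i}(z)$. Since the sets $B_i$ increase, (21) follows. If $B_0=\{\alpha_0\}$ and $z\notin Z_0$, then $e(z,q_z)=e_{\alpha_0}(z)>0$. ∎

Fix $x$, $n$, a control $V$ and a number $r\ge1$ such that

$$J_n^\beta(x,V)\le n\lambda_\beta+r\quad\text{for all }\beta\in A.\tag{22}$$

For a family $p=(p_z)$ of probability vectors, let $Q^p$ and $\mathbf E^p$ refer to the process with control $V$ and transition law $p$.

**Lemma 5.** *Let $0\le i\le l$ and $\beta\in B_i$. Suppose that $p_z\in\mathcal Q_\beta(z)$ and $e(z,p_z)\ge0$ for $z\in Z_{i-1}$. Let $\sigma\le n$ be a stopping time such that, on every path, at most $M$ of the pairs $z_0,\dots,z_{\sigma-1}$ lie outside $Z_{i-1}$. Then*

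$$\mathbf E^p\sum_{t<\sigma}\mathbf 1\{z_t\in Z_{i-1}\}\big(e(z_t,p_{z_t})+\lambda-\lambda_\beta\big)\le C(r+M)\theta^{-M}.\tag{23}$$

**Proof.** Denote the sum in (23) by $\Sigma$. It is nonnegative by (C1). Let $p'_z=p_z$ on $Z_{i-1}$, and choose $p'_z\in\mathcal Q_\beta(z)$ arbitrarily elsewhere.

Consider the $\beta$-scenario that uses $p'$ before $\sigma$ and afterwards uses maximizers in $\rho_z^\beta(c_z+w_\beta)$. By (9) and telescoping, the expected sum of $c-\lambda_\beta$ before $\sigma$ is at least $\mathbf E^{p'}\Sigma-CM-\|w\|_{sp}$. By (4), the expected sum from $\sigma$ to $n$ is at least $-\|w_\beta\|_{sp}$. Thus (3) and (22) give $\mathbf E^{p'}\Sigma\le C(r+M)$.

The probabilities of a path stopped at $\sigma$ under $Q^{p'}$ and $Q^p$ differ in at most $M$ factors. By (A2) the first is at least $\theta^M$ times the second. Since $\Sigma\ge0$, (23) follows. ∎

Let $N(z)$ be the number of times $t<n$ with $z_t=z$, and let $D_i=\sum_{z\notin Z_i}N(z)$, so that $D_{-1}=0$. Put $\eta=1/(4|Z|)$.

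**Lemma 6.** *Let $0\le i\le l$ and $z\in Z_{i-1}\setminus Z_i$, and let $M\ge0$ and $m\ge1$ be integers. If $Q^q(D_{i-1}\le M,\ N(z)\ge m)\ge\eta$, then*
$$m\le C(r+M)^2\theta^{-2M}.$$

**Proof.** There is a $\beta\in B_i$ with $e_\beta(z)\ne0$. By Lemma 4, $e_\beta(z)\ge e(z,q_z)\ge0$, so $e_\beta(z)>0$. Let $q^*$ attain $e_\beta(z)$. Let $p$ agree with $q$ except at $z$, where
$$p_z=(1-\tau)q_z+\tau q^*,\qquad\tau=\eta\sqrt{\theta/(2m)}.$$
Then $e(z,p_z)\ge\tau e_\beta(z)$.

Let $\sigma$ be the first $t$ at which one of the following holds:

- $z$ occurs $m$ times among $z_0,\dots,z_{t-1}$;
- $M+1$ of the pairs $z_0,\dots,z_t$ lie outside $Z_{i-1}$;
- $t=n$.

Let $\Gamma$ be the event that $z$ occurs $m$ times before $\sigma$. By hypothesis $Q^q(\Gamma)\ge\eta$.

The relative entropy of $p_z$ with respect to $q_z$ is at most their $\chi^2$ distance, which is at most $\tau^2/\theta$. For the process stopped at $\sigma$, the relative entropy of $Q^p$ with respect to $Q^q$ is therefore at most $m\tau^2/\theta=\eta^2/2$. Pinsker's inequality gives $Q^p(\Gamma)\ge\eta/2$. Lemma 5 now yields
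$$m\tau e_\beta(z)\,\eta/2\le C(r+M)\theta^{-M},$$
which is the assertion. ∎

**Theorem 3.** *If (A2) is satisfied and $\iota<\infty$, then $R_n(x)\ge C^{-1}g_\iota(n)$ for all $x$ and all sufficiently large $n$.*

**Proof.** Let $V$ attain $R_n(x)$. By Lemma 1, (22) holds with $r=R_n(x)+1+\max_\alpha\|w_\alpha\|_{sp}$.

For a sufficiently large constant $C_1\ge1$ define
$$M_{-1}=0,\qquad M_i=\big\lceil C_1(r+M_{i-1})^2\theta^{-2M_{i-1}}\big\rceil,$$
with one exception: if $B_0=\{\alpha_0\}$, put $M_0=\lceil C_1r\rceil$. Then

$$Q^q(D_{i-1}\le M_{i-1},\ D_i>M_i)\le\eta\,|Z_{i-1}\setminus Z_i|,\qquad0\le i\le l.\tag{24}$$

Apart from the exception, this follows by applying Lemma 6 to each $z\in Z_{i-1}\setminus Z_i$. In the exceptional case apply Lemma 5 with $i=0$, $\beta=\alpha_0$, $p=q$, $M=0$ and $\sigma=n$. By the last assertion of Lemma 4 it gives $\mathbf E^qN(z)\le Cr$ for $z\notin Z_0$, and Markov's inequality gives (24).

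Summing (24) shows that $Q^q(D_i>M_i)\le1/4$ for $0\le i\le l$.

Let $\omega=\iota-2j\in\{0,1\}$. We have $M_0\le s_\omega(Cr)$. For $i\ge0$ we have $M_i\ge r$, and hence $M_{i+1}\le\exp(CM_i)$. By (8),
$$M_i\le s_{2i+\omega}(Cr),\qquad0\le i\le l.$$

Suppose first that $B_l$ contains a $\beta$ with $\lambda_\beta<\lambda$. Then $l\ge1$ by (7). Apply Lemma 5 with $i=l$, $p=q$ and $M=M_{l-1}$. Let $\sigma$ be the minimum of $n$ and the time of the $(M+1)$-th pair outside $Z_{l-1}$. On the event $\{D_{l-1}\le M\}$ we have $\sigma=n$, so
$$\tfrac34(\lambda-\lambda_\beta)(n-M)\le C(r+M)\theta^{-M}.$$
Thus $n\le\exp(CM_{l-1})$.

Otherwise $Z_l$ is not full, so some state $y$ occurs in no pair of $Z_l$. Then $D_l$ is at least the number of visits to $y$ at the times $1,\dots,n-1$. Under $Q^q$ this number stochastically dominates a binomial variable with parameters $n-1$ and $\theta$. For large $n$ it is at least $\theta n/2$ with probability greater than $1/4$. Thus $\theta n/2\le M_l$.

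In both cases $n\le s_{2l+\omega}(Cr)\le s_\iota(Cr)$. Hence $r\ge g_\iota(n)/C$, and the theorem follows because $g_\iota(n)\to\infty$. ∎

This completes the proof of Theorem 1.

## 5. ADAPTIVE CONTROL WITH LAW INVARIANT RISK MEASURES

Let $\rho$ be a law invariant convex risk measure on $L^\infty[0,1]$. Thus $\rho$ is monotone and convex, depends only on the law of its argument, and satisfies $\rho(0)=0$ and $\rho(Y+a)=\rho(Y)+a$. It is coherent if it is also positively homogeneous.

For a strictly positive probability vector $P$ on $E$, let $\rho_P(f)$ be the risk of $f$ under $P$. A model is now given by strictly positive transition probabilities $P_\alpha(z)$, and $\rho_z^\alpha=\rho_{P_\alpha(z)}$.

The following known inequality is used (see [10]). For a simple random variable $Y$ and a finite $\sigma$-field $\mathcal G$,

$$\rho(\mathbf E[Y\mid\mathcal G])\le\rho(Y).\tag{25}$$

Indeed, by law invariance the atoms of $\mathcal G$ may be taken to be intervals and $Y$ to be a step function. Cyclic shifts within the atoms preserve the law of $Y$, and the averages over equally spaced shifts converge uniformly to $\mathbf E[Y\mid\mathcal G]$.

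In particular $\rho_P(f)\ge Pf$. For coherent $\rho$ the set $\mathcal Q(P)=\{q:qf\le\rho_P(f)\text{ for all }f\}$ therefore contains $P$, and (A1) is satisfied.

**Theorem 4.** *Let $\rho$ be a law invariant coherent risk measure other than the expectation and the essential supremum. For every integer $m\ge1$ there is a model with three states, $\lceil m/2\rceil+1$ controls, as many parameter values, and strictly positive transition probabilities, such that*
$$C^{-1}g_m(n)\le R_n(x)\le Cg_m(n)$$
*for all $x$ and all large $n$.*

**Proof.** *Choice of the laws.* Let $\varphi(p)=\rho(\mathbf 1_{[0,p]})$. This function is nondecreasing, and $p\le\varphi(p)\le1$. For $0<p<p'<1$, inequality (25) gives

$$\frac p{p'}\varphi(p')\le\varphi(p),\qquad\varphi(p')\ge\varphi(p)+\frac{p'-p}{1-p}\,(1-\varphi(p)).\tag{26}$$

By the first inequality $\varphi$ is continuous on $(0,1)$. If $\varphi\equiv1$ there, monotonicity shows that $\rho$ is the essential supremum. If $\varphi(p)\equiv p$, subadditivity and (25) show that $\rho$ is the expectation. By continuity there is therefore a $p_0\in(0,1)$ with $p_0<\lambda:=\varphi(p_0)<1$.

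Choose $p_1\in(p_0,\lambda)$ and $\zeta>0$ such that $p_1+\zeta<1$ and $2\varphi(p_1+\zeta)<1+\lambda$. By (26), $\varphi(p_1)>\lambda$.

Let $E=\{1,2,3\}$ and $c(z,y)=\mathbf 1\{y=1\}$. Put
$$\mu_p=\big(p,\ (1-p)(1-\zeta),\ (1-p)\zeta\big),$$
and let $\mu'_p$ be $\mu_p$ with its last two coordinates exchanged. Two facts are needed:

$$\mu_{p'}\in\mathcal Q(\mu_p)\ \text{ and }\ \mu'_{p'}\in\mathcal Q(\mu'_p)\quad\text{for }p\le p'\le\varphi(p),\tag{27}$$

$$q(1)<\lambda\quad\text{for }q\in\mathcal Q(\mu_p)\cap\mathcal Q(\mu'_{p_0}),\ p\in\{p_0,p_1\}.\tag{28}$$

To prove (27), let $\bar f=a+b\mathbf 1_{\{1\}}$ be the conditional expectation of $f$ under $\mu_p$ given the partition $\{1\},\{2,3\}$. Then $\mu_{p'}f=a+bp'$. If $b\ge0$, this is at most $a+b\varphi(p)=\rho_{\mu_p}(\bar f)\le\rho_{\mu_p}(f)$. If $b<0$, it is at most $\mu_pf\le\rho_{\mu_p}(f)$. The case of $\mu'_p$ is symmetric.

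In (28), both $q(1)+q(3)$ and $q(1)+q(2)$ are at most $\varphi(p_1+\zeta)$. Adding them gives $1+q(1)<1+\lambda$.

*The model.* Let $A=U=\{0,\dots,j\}$ if $m=2j$, and $A=U=\{-1,0,\dots,j\}$ if $m=2j+1$. With $v^+=\max(v,0)$, define

$$P_\alpha(x,v)=\begin{cases}\mu_{p_1}&\text{if }v=\alpha,\\ \mu'_{p_0}&\text{if }v^+<\alpha^+,\\ \mu_{p_0}&\text{otherwise.}\end{cases}$$

Thus $\alpha$ labels the one defective control, and each use of $v$ gives a noisy indication of whether $\alpha^+>v^+$.

Equation (4) is solved by $\lambda_\alpha=\lambda$ and $w_\alpha=0$. A function is $\alpha$-optimal exactly when it omits the value $\alpha$. Consequently $\mathcal U(B)=\emptyset$ only for $B=A$.

Say that $v$ *splits* $B$ if $\alpha^+\le v^+<\beta^+$ for some $\alpha,\beta\in B$. If $v$ splits $B$ and $u\equiv v$, then (28) and the choice $h=0$ in (5) give $\Lambda(u,B)<\lambda$. If no value of $u$ splits $B$, then by (27) each $\mathcal Q_B(x,u(x))$ contains $\mu_\lambda$ or $\mu'_\lambda$. Evaluating the bracket in (5) at a minimum point of $h$ then gives $\Lambda(u,B)\ge\lambda$.

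*The index.* Put $B_i=\{\alpha:\alpha\le i\}$ for $0\le i\le j$. No control splits $B_0$, and no control $v>i$ splits $B_{i+1}$. These sets therefore form a blocking chain of height $m$.

Conversely, let $B'_0\subset\dots\subset B'_l=A$ be any blocking chain. By (C3) applied to constant functions, every $v$ that splits $B'_{i+1}$ belongs to $B'_i$. Backward induction gives
$$B'_{l-i}\supset\{\alpha:\alpha\le j-i\},\qquad0\le i\le\min(l,j).$$
If $l<j$, then $B'_0\supset\{0,1\}$ is split by $0$, contrary to (C2). If $l=j$, then $B'_0\supset B_0$ and the height is at least $m$. If $l>j$, the height exceeds $m$. Hence $\iota=m$, and Theorem 2 gives the upper bound.

For the lower bound, replace each set $\mathcal Q(\mu_p)$ or $\mathcal Q(\mu'_p)$ by the corresponding segment in (27). Since $\varphi(p_1)<1$, the new model satisfies (A2). It has the same $\lambda_\alpha$ and $w_\alpha$, and the argument above shows that its index is $m$. By (3), its costs do not exceed the original ones. Theorem 3 and Lemma 1 complete the proof. ∎

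For strictly monotone $\rho$ other than the expectation, these models show that every index allowed by Corollary 1 is attained. For example, with $d\ge2$ controls of which one is defective, the regret can have the order of the $(d-1)$ times iterated logarithm of $n$.

Finally, an elementary example shows that coherence cannot be omitted. It applies in particular to the exponential cost of [8].

**Proposition 3.** *If a law invariant convex risk measure $\rho$ is not coherent, then there is a finite model with two controls, two parameter values and strictly positive transition probabilities such that $R_n(x)\ge n/C$ for all $x$ and $n$.*

**Proof.** By convexity and the density of simple variables, there are a finite set $E$, a strictly positive $P$, a function $f$ and a number $t>1$ with $\rho_P(f)=0<\rho_P(tf)$.

A subgradient $q$ of $\rho_P$ at $tf$ is a probability vector such that $qf>0$ and, for some $\pi\ge0$, $\rho_P(g)\ge qg-\pi$ for all $g$. Mixing $q$ with a small multiple of $P$ preserves both properties, so $q$ may be taken strictly positive. Put $b=qf/2$, and let $q^0$ be a subgradient of $\rho_P$ at $f$. For all $g$,

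$$\rho_P(f+g)\ge q^0g,\qquad\rho_P(f+g)\ge qg-\pi,\qquad\rho_q(f+g)\ge2b+qg.\tag{29}$$

Let $A=U=\{0,1\}$ and $c(x,v,y)=f(y)+b\mathbf 1\{v=0\}$. Let the transition law be $q$ if $\alpha=0$ and $v=1$, and $P$ in all other cases. Constant controls show that the optimal costs are at most $nb$ for $\alpha=0$ and at most $0$ for $\alpha=1$.

Given $V$, consider the process that moves according to $q^0$ after control $0$ and according to $q$ after control $1$. Let $N$ be the expected number of uses of control $1$ in its first $n$ steps. Backward induction in (1), using (29), gives
$$J_n^0(x,V)\ge b(n-N)+2bN,\qquad J_n^1(x,V)\ge b(n-N)-\pi N.$$
Therefore
$$R_n(x,V)\ge\max\{bN,\ bn-(b+\pi)N\}\ge\frac{b^2n}{2b+\pi}.\qquad∎$$
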